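# The Price of Collision-Free Territories for Surveillance Agents with Unequal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition-based surveillance prevents collisions by confining each agent to its own connected territory. With equal speeds, this costs nothing in expected response time. We ask what it costs when speeds differ. Consider point agents in a polygonal domain with $n$ reflex vertices, and an event likelihood with no mass on the boundary. We prove that the cost increases by a factor $O(n+1)$, whatever the number of agents and their speeds. In a convex polygon the factor is therefore an absolute constant. In a simple polygon with $k$ distinct speeds, the bound improves to $O((n+1)^{1-1/k})$. For each fixed $k\ge2$ this is tight up to a factor $O(\log^2 n)$, even if the agents' stations are chosen optimally. We also obtain a constant factor on square grid graphs with stations on alternate rows and columns, using a random partition that does not depend on the likelihood.

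## I. Introduction

### A. Exclusive Territories for Unequal Agents

Peters, Wang, Surana and Bullo [1] study a coverage cost with three features. Agents have different speeds, their regions may overlap, and each agent's travel is measured *inside its own region*. Their scheme steers the regions toward a partition, which rules out collisions. Their notion of Pareto optimality, however, compares that partition with all overlapping coverings.

This raises a question: **how much worse than the best covering can the best partition be?** With equal speeds there is no loss, because a Voronoi cell contains the shortest paths to its generator. With unequal speeds, a fast agent may need to pass a slow one to reach the events behind it. It must then either go around the slow agent's territory or cut that territory apart. With many speeds, such conflicts occur at many scales, and their costs might accumulate.

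We show that in polygonal domains they do not accumulate indefinitely. The loss is bounded in terms of the number of reflex corners of the environment.

### B. Related Literature

Voronoi-based coverage control is developed in [2] for convex domains and in [3], [4] for graphs with restricted communication. For identical agents, constant-factor guarantees on placement are known [5]. In that setting disjointness is free, so the present question does not arise.

For unequal speeds, the ideal assignment is the multiplicatively weighted Voronoi diagram, whose cells can be disconnected [6]. Approximate diagrams of optimal size are known [7], but they still measure distances across other cells. The closest earlier object is the crystal-growth diagram of Schaudt and Drysdale [8] (see also [9]), which has connected cells and uses distances inside them. Its cost can be arbitrarily far from optimal, even for two agents in a rectangle (Section VI).

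Prices of connectivity have been studied for additive utilities in fair division [10]. Noncrossing Steiner forests [11], [12] minimize total length when the owner of each terminal is prescribed. We know of no earlier bound for our problem that is independent of the speeds.

Several of our tools are borrowed. We use randomly shifted grids as in [13], cuts at random distances from a root as in [14], and random partitions whose scale follows the distance to a given set as in [15]. Routing one owner in a thin shell around another appears in [11].

### C. Contributions

On arbitrary weighted graphs, we determine the exact worst-case loss for each speed vector, and it is unbounded as the speeds spread (Proposition 1). Our main results show how the geometry of the plane changes this. For likelihoods with no boundary mass, the loss is $O(n+1)$ in polygonal domains and $O((n+1)^{1-1/k})$ in simple polygons with $k$ speeds (Theorem 1). A version of the construction gives a constant loss in the graph model of [1], for square grids with generators on alternate rows and columns (Theorem 2). Finally, the exponent $1-1/k$ is optimal for every fixed $k\ge2$ (Theorem 3).

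Proofs of the theorems are collected in the Appendix.

## II. Mission Objectives and Solution Approach

Each agent waits at a station and responds to the events in its territory. We seek disjoint connected territories whose expected response time is comparable to that of a team that ignores collisions.

The construction begins by giving the whole environment to the fastest class of agents. It then cuts the environment at random into ever smaller pieces. A piece is handed to a slower class stationed inside it once that class can serve it substantially sooner than its current owners. The same rule is applied inside the piece.

Two losses must be controlled. A cut may separate an event from its best responder, and a fast agent must travel around the pieces it has given away. The handover rule makes the first loss a geometric series over the speed classes. It also makes the surrendered pieces small enough that all detours together cost a constant factor.

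## III. Problem Setup

### A. Agents and Environment

There are $m$ point agents with speeds $s_1,\dots,s_m>0$, taking $k$ distinct values. The environment $Q$ is either a connected graph with positive edge lengths and at least $m$ vertices, as in [1], or a *polygonal domain*. The latter is a compact connected planar region bounded by finitely many disjoint simple polygons. Its outer boundary is its *rim*, and the other boundary curves enclose *obstacles*. It is *simple* if it has no obstacles. We write $n$ for its number of reflex vertices and set $N=n+1$.

For $A\subseteq Q$, let $d_A(x,y)$ be the infimum of the lengths of paths from $x$ to $y$ within $A$. We call $A$ *connected* if $d_A$ is finite, and call $\sup d_A$ its *intrinsic diameter*.

### B. Coverage Regions and Cost

A *covering* $P=\{P_i\}_{i=1}^m$ is a family of sets with union $Q$. It is a *connected partition* if the sets are disjoint and connected. Agent $i$ is stationed at a *generator* $c_i\in P_i$. Given a probability measure $\Phi$ on $Q$, the cost of [1] is

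$$\mathcal H(c,P)=\int_Q\min\left\{\frac{d_{P_i}(c_i,x)}{s_i}\;\middle|\;x\in P_i\right\}d\Phi(x).$$

The integrand is the *response time* at $x$. (If it is not measurable, use the upper integral.) For fixed $c$, the covering with every $P_i=Q$ is optimal, and its cost is

$$\mathcal H_0(c)=\int_Q T_c\,d\Phi,\qquad T_c(x)=\min_i\frac{d_Q(c_i,x)}{s_i}.$$

**Definition 1 (Price of Exclusivity).** The price of an instance is

$$\Pi=\frac{\inf\{\mathcal H(c,P)\mid P\text{ a connected partition},\ c_i\in P_i\}}{\inf_c\mathcal H_0(c)},$$

with $0/0=1$. The generators are optimized separately in the numerator and the denominator.

**Proposition 1 (General Graphs).** *On a graph, $\Pi\le\frac1m\sum_i s_{\max}/s_i$. For every speed vector, weighted trees come arbitrarily close to this bound.*

*Proof.* Take generators minimizing $\mathcal H_0$, and add vertices if necessary to obtain $m$ distinct stations. Assign each vertex to its nearest station, breaking ties by index. Each cell contains the shortest paths to its station. Matching agents to cells uniformly at random gives the bound in expectation.

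For sharpness, take a path of $m$ vertices with edges of length $\varepsilon<1$, and attach a leaf to each by a unit edge. Give the path vertices unnormalized mass $W$ and the leaves mass $1$. Generators on the path give $\mathcal H_0\le m(1+m\varepsilon)/s_{\max}$. A connected partition costs $\sum_i1/s_i$ if every path vertex is a generator, and at least $W\varepsilon/s_{\max}$ otherwise. Let $W\to\infty$ and then $\varepsilon\to0$. ∎

## IV. Nested Partitioning Scheme

**Assumption 1 (Planar Missions).** $Q$ is a polygonal domain, the generators are distinct interior points, and $\Phi(\partial Q)=0$.

### A. Speed Classes

Fix three parameters as follows. In both cases $g\Lambda=N$.

| Environment | $g$ | $D$ | $\Lambda$ |
|---|---|---|---|
| Simple | $N^{1/k}$ | $4$ | $N^{1-1/k}$ |
| With obstacles | $1$ | $4N$ | $N$ |

Round each speed down to a power of two. Sort the distinct rounded speeds, and break the list wherever consecutive values have ratio greater than $g$. Number the resulting *classes* $1,2,\dots$ from fastest to slowest. Let $u_a$ and $U_a$ be the smallest and largest rounded speeds in class $a$. Since $U_a/u_a\le g^{k-1}$,

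$$u_a\ge\max\{2,g\}\,U_{a+1},\qquad \frac{U_a}{u_a}\le\Lambda,\qquad \frac{D}{u_a}\le\frac{4\Lambda}{U_a}.\tag{1}$$

### B. Random Cuts

If $Q$ has obstacles, let $\phi_1,\phi_2$ be the Cartesian coordinates. If $Q$ is simple, collapse each maximal vertical segment of $Q$ to a point. The result is a finite tree, which we metrize by horizontal length. Let $\phi_1(x)$ be the distance from the image of $x$ to a fixed root of this tree. Define $\phi_2$ in the same way using horizontal segments.

Let $w_0$ be the intrinsic diameter of $Q$, and let $w_j=2^{-j}w_0$. Set $Z_0=\emptyset$. For $j\ge1$, draw independent uniform shifts $\xi_{j,1},\xi_{j,2}\in[0,w_j)$ and define the *cut*

$$Z_j=\{x\in Q\mid \phi_1(x)\in\xi_{j,1}+w_j\mathbb Z\ \text{ or }\ \phi_2(x)\in\xi_{j,2}+w_j\mathbb Z\}.$$

A *piece of level $j$* is the closure of a component of $Q\setminus(Z_0\cup\dots\cup Z_j)$. Pieces of different levels are regarded as distinct, so the pieces form a tree rooted at $Q$. For a piece $R$ of level $j$, write $w(R)=w_j$.

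Suppose a piece $H$ contains a generator. Its *class* $a(H)$ is the fastest class with a generator in $H$, and its *sources* $C_H$ are the generators of that class in $H$. Define

$$t_H(x)=d_H(x,C_H)/u_{a(H)}\qquad(x\in H).$$

### C. Primary Algorithm

**Definition 2 (Eligibility).** A proper descendant $R$ of $H$ is *eligible in $H$* if it contains a generator and

$$\frac{8\Lambda\,w(R)}{U_{a(R)}}\le\min_{x\in R}t_H(x).\tag{2}$$

**Algorithm 1 (Nested Partition).**

1. Draw the cuts and declare $Q$ a *zone*.
2. For each zone $H$, take the pieces that are eligible in $H$ and have no ancestor eligible in $H$. Declare them zones, called the *children* of $H$, and repeat this step on them.
3. For each zone $H$, let
$$X_H=H\setminus\bigcup_{R\text{ child of }H}\bigl(R\setminus\operatorname{rim}R\bigr).$$
Assign each point of $X_H$ to the source of $H$ nearest in $d_{X_H}$, breaking ties by index.
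4. Working outward from the innermost zones, contract each child slightly away from its rim. Give the vacated strip to the owners of that rim in the parent zone.

Step 4 separates agents that would otherwise share a boundary. It is specified in the proof of Theorem 1. Only the width of its strips depends on $\Phi$.

### D. Coverage Quality

**Theorem 1 (Polygonal Domains).** *There is an absolute constant $C$ such that, under Assumption 1, some connected partition $P$ with $c_i\in P_i$ satisfies*

$$\mathcal H(c,P)\le C\,(n+1)\,\mathcal H_0(c).$$

*If $Q$ is simple and there are $k$ distinct speeds, the factor $n+1$ can be replaced by $(n+1)^{1-1/k}$.*

Since $\mathcal H_0$ is continuous in $c$, the same factors bound $\Pi$. In a convex polygon, $\Pi\le C$ for every team and every likelihood with no boundary mass.

**Remark 1 (Narrow Lanes).** Theorem 1 relies on the point-agent model, since its territories may contain arbitrarily narrow lanes. The next result uses lanes that are a full grid cell wide.

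**Theorem 2 (Square Grids).** *Let $Q$ be the grid graph on $\{1,\dots,2M-1\}^2$ with unit edges. Let the generators be distinct vertices with both coordinates odd, and let the speeds be arbitrary. There is a random connected partition with $c_i\in P_i$ in which every vertex $x$ has expected response time at most $6948\,T_c(x)$.*

This partition is chosen without reference to $\Phi$. Hence $\mathbb E\,\mathcal H(c,P)\le6948\,\mathcal H_0(c)$ at every instant of any prescribed time-varying likelihood. We have not tried to optimize the constant.

**Remark 2 (Spacing).** Theorem 2 needs some condition on the generators. A fast agent in a corner cannot move at all if its two neighbors are the generators of slow agents.

## V. Limits of Decomposition

The next result applies to all connected partitions, however narrow their lanes and wherever their generators are placed.

**Theorem 3 (Lower Bound).** *For each $k\ge2$ there is $\alpha_k>0$ with the following property. For every sufficiently large $n$, there are a simple polygon with at most $n$ reflex vertices, a team of fewer than $k^k$ agents with $k$ distinct speeds, and a likelihood supported on finitely many interior points, such that*

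$$\Pi\ge\alpha_k\,\frac{n^{1-1/k}}{\log^2 n}.$$

Up to logarithmic factors, the worst-case price in simple polygons is thus $\sqrt n$ for two speeds and $n^{2/3}$ for three. If $k$ is unrestricted, the linear bound of Theorem 1 cannot be replaced by $O(n^{1-\varepsilon})$ for any $\varepsilon>0$.

## VI. Examples

### A. Pareto Optimality on a Path

Take a path $v_1v_2v_3v_4$ with unit edges, masses $(0.1,0.4,0.4,0.1)$, and speeds $(3,1)$. Let $c=(v_2,v_3)$ and $P=(\{v_1,v_2\},\{v_3,v_4\})$.

The update rule of [1] never changes this configuration. Neither agent can claim the other's generator, and moving a generator within its region raises the cost. Yet $\mathcal H(c,P)=2/15$, while $\mathcal H_0(c)=1/10$. Condition (ii) of [1, Definition 2] therefore fails, so the Pareto optimality assertion of [1, Theorem 4] does not hold for arbitrary speeds. Theorems 1 and 2 give settings in which that condition can be met approximately.

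### B. First-Come Growth in a Rectangle

Let $Q=[-S-1,S+1]\times[-\frac12,\frac12]$ with $S>2$. Place an agent of speed $S$ at $(-S,0)$, an agent of speed $1$ at the origin, and all the mass at $(S,0)$.

In the crystal-growth diagram [8], the slow agent seals off the rectangle at time $1/2$, before the fast agent arrives. The cost is $S$. Giving the slow agent only a small disc yields a cost arbitrarily close to $\mathcal H_0(c)=2$. Thus assigning points to whoever reaches them first cannot give Theorem 1.

## VII. Conclusion

For agents with unequal speeds, exclusive territories can be arbitrarily costly on graphs. In polygonal domains with no boundary mass, their price is controlled by the number of reflex vertices. In simple polygons with $k$ speeds, the worst-case exponent is exactly $1-1/k$.

Three questions remain open: closing the logarithmic gap, deciding whether obstacles raise the exponent for fixed $k$, and reaching these partitions through one-to-base station updates with guarantees on the transient cost.

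## Appendix: Proofs

Propositions 2–5 are stated under Assumption 1, and their implicit constants are absolute. Almost surely, each $Z_j$ is a finite union of horizontal and vertical chords of $Q$. Also almost surely, no chord contains a vertex or a generator, parallel chords are disjoint, and no two chords share an endpoint. We assume this throughout.

If $H$ is a piece of level at most $j$, a *$j$-face of $H$* is the closure of a component of $H\setminus Z_j$. In particular, a piece of level $j$ is a $j$-face of itself. Let $W_j$ be the union of the rims of all pieces of level $j$.

**Proposition 2 (Cut Geometry).**

1. *A fixed path of length $r$ meets $Z_j$ with probability at most $2r/w_j$. A segment in $Q$ of length $r$ that overlaps no chord meets $Z_j$ in at most $2r/w_j+4$ points.*
2. *A $j$-face is a polygonal domain of intrinsic diameter at most $Dw_j\le4Nw_j$. Its reflex vertices are reflex vertices of $Q$, and belong to no other $j$-face of the same piece. If there are $\nu$ of them, its total boundary length is at most $4\pi(\nu+1)w_j$.*
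3. *We have $W_j\subseteq W_{j+1}$. A piece of level $j$ meets $W_j$ exactly in its rim, and the rim of any $j$-face lies in $W_j$. Two non-nested pieces, or two distinct $j$-faces of one piece, meet only in their rims.*
4. *If $F$ is a $j$-face and $l\ge j$, then $F\cap W_l$ has intrinsic diameter $O(Nw_j)$.*

*Proof.* Both $\phi_1$ and $\phi_2$ are $1$-Lipschitz along paths. Suppose first that $Q$ is simple. A shortest path meets each maximal vertical segment in a connected set, so its image traverses an arc of the tree without backtracking. Along the path, $\phi_1$ is therefore first nonincreasing and then nondecreasing, and its total variation is the path's horizontal length. The same holds for $\phi_2$ and vertical length.

*Statement 1.* The range of each $\phi_i$ on the path is an interval of length at most $r$, which gives the probability bound. On a segment, each $\phi_i$ has at most two monotone parts, which gives the count.

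*Statement 2.* Cutting along chords creates only convex corners, and the chords avoid the vertices of $Q$. This proves the claims about vertices.

In the simple case, a face contains the shortest path in $Q$ between any two of its points, because each side of a chord does. Each $\phi_i$ has range at most $w_j$ on the face. Such a path thus has horizontal and vertical lengths at most $2w_j$ each, and total length at most $4w_j$. With obstacles, a face lies in a square of side $w_j$. In both cases its Euclidean diameter is at most $4w_j$.

Extending the bisector of each reflex angle in turn divides the face into at most $\nu+1$ convex polygons. Each has diameter at most $4w_j$ and perimeter at most $4\pi w_j$. The remaining bounds follow.

*Statement 3.* Any point of a face on one of its defining cuts lies on its rim. This is clear in the simple case. With obstacles, the point lies on the boundary of a rectangle containing the face. Hence the inner boundary curves of a face are the boundaries of those obstacles within it that no defining cut meets.

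Consequently $W_j$ consists of the rim of $Q$, the cuts $Z_1,\dots,Z_j$, and the boundaries of the obstacles that these cuts meet. The claims follow, since distinct faces or non-nested pieces can meet only along cuts.

*Statement 4.* From a point of $F\cap W_l$ off the rim, first reach a chord, walking around an obstacle if necessary. Follow the chord's line in a fixed direction until reaching the rim. Whenever the line hits an inner obstacle, walk around to the last point at which the line meets that obstacle, and continue. This stays in $W_l$, because in the presence of obstacles a cut contains the entire intersection of its lines with $Q$.

The straight parts have total length at most $4w_j$, and the walk around each obstacle is at most twice its perimeter. Statement 2 bounds this route, and the length of the rim, by $O(Nw_j)$. ∎

**Proposition 3 (Zones).** *There are at most $m$ zones. Each generator is a source of exactly one zone $H$, and lies in $X_H$. If $R$ is a child of $H$ and $x\in R$, then*

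$$t_R(x)\le t_H(x),\qquad 8N\,w(R)\le d_H(x,C_H).\tag{3}$$

*Proof.* By (2), a child contains no source of its parent, so its class is strictly slower. Now take a generator in $H$ that is not a source. Along the pieces shrinking to it, the left side of (2) tends to zero and the right side has a positive limit. It therefore lies in a child. This proves the first two assertions.

By Proposition 2, (1) and (2),

$$t_R(x)\le\frac{Dw(R)}{u_{a(R)}}\le\frac{4\Lambda w(R)}{U_{a(R)}}\le t_H(x).$$

Also $d_H(x,C_H)\ge8\Lambda w(R)\,u_{a(H)}/U_{a(R)}\ge8\Lambda g\,w(R)=8Nw(R)$. ∎

Define the *nominal time* $t(x)$ as the minimum of $t_H(x)$ over all zones containing $x$. If $x$ lies on no zone's rim, (3) shows that the innermost zone containing $x$ attains this minimum.

**Proposition 4 (Nominal Time).** *For every $x\in Q$, we have $\mathbb E\,t(x)\le386\,\Lambda\,T_c(x)$.*

*Proof.* Let agent $i$, of class $b$, attain $T_c(x)$. Fix a shortest path $\gamma$ from $c_i$ to $x$, of length $r$.

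As long as $\gamma$ avoids $Z_0,\dots,Z_j$, let $R_j$ be the piece of level $j$ containing it. Let $H_j$ be the last zone among $R_0,\dots,R_j$, and put $\theta_j=t_{H_j}(x)$. Let $I$ be the set of those $j$ for which $\gamma$ avoids these cuts and $a(H_j)<b$. By Proposition 3, $I$ is a finite, possibly empty, initial segment of the nonnegative integers.

Consider the first index $j\notin I$. If $\gamma$ is still uncut, then $c_i\in C_{H_j}$ and $t(x)\le r/u_b$. Otherwise $\gamma$ meets $Z_j$, and $t(x)\le\theta_{j-1}$. The event $j\in I$ and the value $\theta_j$ depend only on the shifts of levels at most $j$. Conditioning on these shifts and applying Proposition 2 to $Z_{j+1}$ gives

$$\mathbb E\,t(x)\le\frac r{u_b}+4r\,\mathbb E\sum_{j\in I}\frac{\theta_j}{w_j}.\tag{4}$$

We bound this sum for every outcome of the shifts. Let $j\in I$. Either $R_j=H_j$, or $R_j$ is not eligible in $H_j$. In both cases the minimum of $t_{H_j}$ on $R_j$ is less than $8\Lambda w_j/U_{a(R_j)}$. By (1), its oscillation on $R_j$ is at most

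$$\frac{Dw_j}{u_{a(H_j)}}\le\frac{4\Lambda w_j}{U_{a(H_j)}}\le\frac{4\Lambda w_j}{U_{a(R_j)}}.$$

Therefore $\theta_j/w_j\le12\Lambda/U_{a(R_j)}$.

Divide $I$ into maximal runs on which $H_j$ is constant. Within a run, $\theta_j/w_j$ doubles at each step. A run ending at $j$ thus contributes at most $24\Lambda/U_{a(R_j)}$.

For the last run, $U_{a(R_j)}\ge U_b$ because $c_i\in R_j$. For any other run, $U_{a(R_j)}\ge U_{a(H_{j+1})}$ because $H_{j+1}\subseteq R_j$. The classes $a(H_{j+1})$ arising from different runs are distinct and less than $b$. By (1),

$$\sum_{j\in I}\frac{\theta_j}{w_j}\le24\Lambda\sum_{a\le b}\frac1{U_a}\le\frac{48\Lambda}{U_b}.$$

Substituting into (4) gives $\mathbb E\,t(x)\le193\Lambda r/U_b$. Finally, $U_b\ge s_i/2$. ∎

**Proposition 5 (Detours).** *There is an absolute constant $\kappa$ such that, for every zone $H$ and every $x\in X_H$,*

$$d_{X_H}(x,C_H)\le\kappa\,d_H(x,C_H).$$

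*Proof.* Let $\gamma$ be a shortest path in $H$ from $x$ to a nearest source $y$. We may assume its length $d$ is positive. Let $j$ be the largest index with $4Nw_j\ge d$. Then $Nw_j<d/2$, and by Proposition 2, $j$ is at least the level of $H$. Let $\mathcal F$ be the family of $j$-faces of $H$ that meet $\gamma$.

*Travel at level $j$.* Every point of a face $F\in\mathcal F$ is within distance $d+4Nw_j\le8Nw_j$ of $C_H$ in $H$. By (3), every child meeting $F$ has level at least $j$. Such a child meets $W_j$ only in its rim. Hence

$$F\cap W_j\subseteq X_H\qquad(F\in\mathcal F).\tag{5}$$

The path $\gamma$ bends only at reflex vertices, so it has at most $N$ segments. Each segment has an endpoint at a reflex vertex or at $y$, so none overlaps a chord. Thus $\gamma$ meets $Z_j$ at most $2d/w_j+4N\le12N$ times. Each such point lies in at most four faces, so $|\mathcal F|=O(N)$.

These faces have at most $n$ reflex vertices in total, so their rims have total length $O(Nw_j)$. The union of the rims is connected, because the faces cover $\gamma$ and meet only in their rims. By (5), this union lies in $X_H$.

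*Access to level $j$.* It remains to join each $z\in\{x,y\}$ to that union. If $z$ lies in no child, choose an infinite chain of pieces $R_j\supseteq R_{j+1}\supseteq\cdots$ in $H$ containing $z$. Otherwise $z$ lies on the rim of a child, whose level is at least $j$. In that case take the finite chain from level $j$ down to that child.

Let $R_l$ be a member of the chain that has a successor. Every child of $H$ is either a proper descendant of $R_l$ or not nested with it. In both cases, the child meets $R_l\cap W_{l+1}$ only in its own rim. Thus $R_l\cap W_{l+1}\subseteq X_H$. By Proposition 2, this set joins the rims of $R_l$ and $R_{l+1}$ by a path of length $O(Nw_l)$, with any prescribed endpoints.

Concatenating these paths joins $z$ to the rim of $R_j$, with total length $O(N\sum_{l\ge j}w_l)=O(Nw_j)$. In the infinite case the paths converge to $z$, because the pieces shrink to it. Finally, $R_j$ lies in some $F\in\mathcal F$. By (5) and Proposition 2, its rim is joined to the rim of $F$ within $X_H$ by a path of length $O(Nw_j)$.

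The whole route has length $O(Nw_j)=O(d)$. ∎

**Proof of Theorem 1.** A fixed point almost surely lies on no cut. By Fubini's theorem and Proposition 4, we can fix shifts for which all cuts have $\Phi$-measure zero and

$$\int t\,d\Phi\le386\,\Lambda\,\mathcal H_0(c).$$

Since $\Phi(\partial Q)=0$, all rims then have measure zero.

Each $X_H$ is compact, so finite distances in it are attained. With ties broken by index, a shortest path from a point to its assigned source stays in that source's cell. By Proposition 5, Step 3 therefore joins each $x\in X_H$ to its source, within its cell, by a path of length at most $\kappa\,d_H(x,C_H)$.

We now specify Step 4. Fix $\delta>0$. For each zone $R$ other than the root, choose a smooth vector field that points strictly into $R$ along its rim. Require its support to lie within distance $\delta$ of the rim, and to avoid the generators and the inner boundary curves of $R$. Such a field is obtained by a partition of unity from the inward normals of the edges and the bisectors at the corners.

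Let $f_R$ be the flow of this field for time $\varepsilon$. The set $R$ is forward invariant, and each trajectory crosses its rim at most once. Hence $f_R(R)\subseteq R\setminus\operatorname{rim}R$. Moreover, $R\setminus f_R(R)$ is the disjoint union of the trajectories that start on the rim and run for times in $[0,\varepsilon)$. Take $\varepsilon$ so small that these trajectories have length at most $1$ and each $f_R$ is $2^{1/m}$-Lipschitz.

Partition each zone $H$, innermost first, as follows.

- On $X_H$, use the cells of Step 3.
- On $f_R(R)$, for each child $R$, use the image of the partition already built for $R$.
- Give each trajectory in $R\setminus f_R(R)$ to the owner in $X_H$ of its starting point.

The maps are injective and fix all generators. At the root we thus obtain a connected partition $P$ with $c_i\in P_i$. Each path is transformed by at most $m$ maps, so its length at most doubles. All response times are therefore at most $2(4\kappa Nw_0+1)/\min_i s_i$, independently of $\delta$.

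A point $x$ farther than $\delta$ from every zone's rim is fixed by all the maps. Its owner is a source of the innermost zone $H$ containing it, and has speed at least $u_{a(H)}$. Its response time is thus at most $2\kappa\,t(x)$. The mass of the remaining points tends to zero with $\delta$. Hence

$$\mathcal H(c,P)\le772\,\kappa\Lambda\,\mathcal H_0(c)+o(1)\qquad(\delta\to0).$$

If $\mathcal H_0(c)>0$, take $\delta$ small. If $\mathcal H_0(c)=0$, all mass lies on the generators and $\mathcal H(c,P)=0$. ∎

**Proof of Theorem 2.** Rescale the vertex set to $\frac12\mathbb Z^2\cap(0,M)^2$. Edges now have length $1/2$, and the generators are centers of unit squares. Let $w_0$ be the largest power of two not exceeding $M$, and use the levels $w_j=2^{-j}w_0\ge1$.

*Cuts.* At level $j\ge1$, for each axis, draw $\xi$ uniformly from $\{0,\dots,w_j-1\}$. Cut along the lines with coordinate in $\xi+w_j\mathbb Z$, omitting those at distance less than $w_j$ from an earlier parallel cut or a parallel side of the square. A piece is the set of vertices in one of the resulting open rectangles.

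By induction, the sides at level $j$ have lengths in $[w_j,3w_j)$. Indeed, an interval of the previous level has length at least $2w_j$. If it receives no cut, it is shorter than $3w_j$. Otherwise its parts have lengths in $[w_j,2w_j)$. So pieces have diameter at most $6w_j$. At the last level every integer line is cut, and each piece is a single vertex.

*Zones.* Set $g=1$, $D=6$ and $\Lambda=2$, so that (1) holds. Build the zones as before, but also declare eligible in $H$ every last-level piece that consists of a generator outside $C_H$. Each generator is then a source of exactly one zone. The inequality $t_R\le t_H$ still holds, since $t_R=0$ on the additional zones.

A path of length $r$ from a generator has $2r$ edges, so it meets at most $2r$ integer lines. Given the earlier shifts, it is cut at level $j$ with probability at most $2r/w_j$. The proof of Proposition 4 therefore applies and gives $\mathbb E\,t(x)\le772\,T_c(x)$.

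*Detours.* Let $X_H$ be $H$ with its children removed. These sets partition the vertices. A child $R$ satisfying (2) has $w(R)\le3w(H)/16$, so its sides are shorter than $w(H)$. The same is true of a last-level child. Hence, of two opposite sides of a child's rectangle, at most one lies on the boundary of the rectangle of $H$.

Take a shortest path in $H$ from $x\in X_H$ to $C_H$. Reroute each passage through a child $R$ along the boundary of that child's rectangle. If the passage enters and leaves through the same side or adjacent sides, its length does not increase. If it uses opposite sides, go around a third side that is not on the boundary of $H$. This replaces a length of at least $w(R)$ by at most $9w(R)$.

The new vertices lie in $H$ and in no child, since the children's open rectangles are disjoint. Thus $d_{X_H}(x,C_H)\le9\,d_H(x,C_H)$. Assigning each vertex of $X_H$ to its nearest source in $X_H$, with ties broken by index, gives a connected partition with response time at most $9\,t(x)$. Its expectation is at most $6948\,T_c(x)$. ∎

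**Proof of Theorem 3.** Let $K$ be a large power of two. Set $q=K^k$ and $\rho_j=K^{(k+1)j}$ for $0\le j\le k-1$, and let $J=\log_2\rho_{k-1}$.

*Environment.* Take a complete $k$-ary tree whose nodes have heights $0,\dots,k-1$. Join each node of height $j\ge1$ to its children by edges of length $\rho_j$. Call the nodes of height zero *hubs*, and attach to each hub $q$ edges of length $2\rho_{k-1}$, called *arms*. The team has one agent of speed $K^j$ for each node of height $j$, so $m<k^k$.

Draw this tree with straight edges of the stated lengths. To avoid crossings, give the arms distinct directions in a narrow cone, in left-to-right order, and give every other edge the direction of its leftmost descendant arm. Thicken the drawing to a simple polygon $Q$ with $O(mq)$ vertices. Make it so thin that each edge, except within distance $1/4$ of its ends, is the midline of its own rectangular corridor. *Depth* in an arm is measured along the arm from its hub.

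On the midline of each arm, place *sites* at depths $1,2,4,\dots,2^J$. For a depth $r$, let $j(r)$ be the largest $j$ with $\rho_j\le r$. Give each site at depth $r$ mass $1/\tau(r)$, where

$$\tau(r)=r/K^{j(r)}.$$

Normalizing the masses does not affect $\Pi$.

*A cheap covering.* Station each agent at its own node. A site at depth $r$ is within distance $r+\rho_1+\dots+\rho_{j(r)}\le3r$ of its ancestor of height $j(r)$. It is therefore reached in time at most $3\tau(r)$, and

$$\inf_c\mathcal H_0(c)\le3mq(J+1).\tag{6}$$

*A poorly supplied hub.* Now fix arbitrary generators and any connected partition. For $j\ge1$, say that an agent of speed $K^j$ *supplies* a node $v$ of height $j-1$ if its generator lies on the same side as $v$ of the middle cross-section of the edge above $v$.

Each such agent supplies at most one node, and there are $k$ times as many nodes of height $j-1$ as agents of speed $K^j$. Summing over $j$, at most a fraction $(k-1)/k$ of the hubs are supplied or have a supplied ancestor. Fix one of the remaining hubs. To reach any of its sites, an agent of speed $K^j$ with $j\ge1$ needs time at least

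$$\frac{\rho_j}{4K^j}=\frac{K^{kj}}4.\tag{7}$$

For large $K$, at least $q/2$ arms of this hub contain no generator at depth $1/4$ or more. We consider only these arms. Call one *expensive* if at least one of the following holds:

1. its first site has an owner of speed greater than $1$;
2. its last site has an owner of speed $1$;
3. some site, at depth $r$, has an owner of speed at least $K^{j(r)+2}$.

An expensive arm contributes at least $K^{k-1}/4$ to the cost. In the first case, use (7) and $\tau(1)=1$. In the second, the response time is at least $\rho_{k-1}/2$, while $\tau(\rho_{k-1})=\rho_{k-1}/K^{k-1}$. In the third, use (7) and

$$\tau(r)<\rho_{j(r)+1}/K^{j(r)}=K^{kj(r)+k+1}.$$

If at least $q/4$ arms are expensive, the cost is at least $qK^{k-1}/16$.

*Changes of ownership.* Otherwise, at least $q/4$ arms are not expensive. In each of them, the first and last sites have different owners. Choose consecutive sites, at depths $r$ and $2r$, with respective owners $i\ne i'$. Call $(r,i,i')$ the *type* of the arm. There are at most $Jm^2$ types.

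Suppose $h$ arms have type $(r,i,i')$. For each such arm $\ell$, choose paths $A_\ell\subseteq P_i$ and $B_\ell\subseteq P_{i'}$ from the two generators to the two sites, each at most twice as long as the corresponding intrinsic distance. Form a graph on these $h$ arms. Two arms are adjacent if a path of one reaches depth $r$ in the other.

This graph has no independent set of size four. Suppose $\ell_1,\dots,\ell_4$, in cyclic order, were independent. Truncate these four arms at depth $r$. The result is a simple polygon $Q'$ with the four cross-sections $E_1,\dots,E_4$ in cyclic order on its boundary. By independence, $A_{\ell_p}$ and $B_{\ell_p}$ stay in $Q'$ until they first reach $E_p$. Hence $P_i\cap Q'$ contains a path from $E_1$ to $E_3$, and $P_{i'}\cap Q'$ contains a path from $E_2$ to $E_4$. These paths must meet, which contradicts disjointness.

By Turán's theorem, a graph on $h$ vertices with no clique of size four has at most $h^2/3$ edges. Applied to the complement, this shows that our graph has at least $h^2/6-h/2$ edges. Counting also the visits of paths to their own arms, there are at least $h^2/6$ pairs consisting of a path and an arm in which it reaches depth $r$. Each pair accounts for length at least $r/2$ in that arm. The paths thus have total length at least $h^2r/12$, and the corresponding intrinsic distances sum to at least $h^2r/24$.

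Since these arms are not expensive, a site at depth $r'\in\{r,2r\}$ has an owner of speed at most $K^{j(r')+1}$. Its contribution to the cost is at least its intrinsic distance divided by $Kr'\le2Kr$. The arms of this type therefore contribute at least $h^2/(48K)$. Summing over types with the Cauchy–Schwarz inequality gives

$$\mathcal H(c,P)\ge\frac{(q/4)^2}{48KJm^2}=\frac{qK^{k-1}}{768\,Jm^2}.$$

This bound also holds when at least $q/4$ arms are expensive. Together with (6), it yields

$$\Pi\ge\frac{K^{k-1}}{2304\,m^3J(J+1)}.$$

For fixed $k$, the polygon has $O(K^k)$ vertices and $J=(k^2-1)\log_2K$. Taking $K$ to be a power of two of order $n^{1/k}$, small enough that there are at most $n$ reflex vertices, completes the proof. ∎
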